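# ON THE FRACTIONAL SOLUTIONS OF PENALIZED VECTOR PROBLEMS ON THE UNIT CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract.** A binary vector minimum problem with $\ell$ criteria and no side constraints is relaxed to the unit cube, and every criterion is penalized by $\mu\sum_j x_j(1-x_j)$. For concave criteria, 1-Lipschitz in the norm $\|\cdot\|_1$, the greatest possible number of fractional coordinates of a solution is determined. It is $\ell-1$ for $0<\mu\le1$ and zero for $\mu\ge2$. For fixed $1<\mu<2$ it is asymptotic to $\ln\ell/\rho(\mu)$ as $\ell\to\infty$, with $\rho$ explicit. For linear criteria, the least exact coefficient can be read from the data within a factor 2, and any smaller constant factor is NP-hard to achieve when $\ell$ is part of the input.

## 1. Introduction

A classical treatment of a binary minimum problem replaces $\{0,1\}^n$ with the unit cube and charges the non-binary points through the concave term $\mu\varphi$, where $\varphi(x):=\sum_jx_j(1-x_j)$. For large $\mu$ the two problems are equivalent [5, 14], so that the methods of concave minimization [18] become available. Estimates of $\mu$, and other penalty terms, can be found in [11, 12].

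Antoni and Giannessi [2, Corollary 1] extended this equivalence to vector problems. They also pointed out a difference from the scalar case. A vector problem with strictly concave components has a solution at a vertex of the feasible polytope, but it may have others in the interior [2, Theorem 5, Examples 5, 6]. Thus, on the cube, every $\mu>0$ is exact for one concave criterion, while this fails for two linear ones.

We ask what is obtained from a coefficient which is too small for the equivalence: *how many coordinates of a solution can still be fractional?* With $\ell$ concave criteria, a count of dimensions gives at most $\ell-1$. The argument is the one behind the basic solutions of reverse convex programs [9], and bounds linear in $\ell$ are also the starting point of rounding methods in Multiobjective Optimization [7]. We know of no earlier bound which improves with $\mu$.

We consider problems without side constraints, whose criteria are concave and 1-Lipschitz in the norm $\|\cdot\|_1$. Let $N(\ell,\mu)$ be the greatest number of fractional coordinates of a solution, over all such problems in all dimensions. Theorems 1–3 give

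$$
N(\ell,\mu)=\begin{cases}\ell-1, & 0<\mu\le1,\\ (1+o(1))\,\dfrac{\ln\ell}{\rho(\mu)}, & 1<\mu<2\ \text{ fixed},\ \ell\to\infty,\\ 0, & \mu\ge2,\end{cases}\tag{1.1}
$$

where

$$
\rho(\mu):=\max_{\beta>0}\ \ln\frac{\min\{2e^{-\beta(2-\mu)/4},\ 1+e^{-\beta(2-\mu)/\mu}\}}{1+e^{-\beta}}.\tag{1.2}
$$

Hence the dimension count is optimal up to exactly one half of the coefficient which guarantees equivalence. Beyond that point it is exponentially too large. The lower bounds come from linear criteria. For every fixed $0<\mu<2$ we also find, asymptotically in $\ell$, the greatest value of $\varphi$ at a solution.

The interval $1<\mu<2$ also governs the least exact coefficient, whose estimation is proposed in [2, Sect. 5]. For a suitably normalized linear problem this coefficient lies in $[1,2]$. Theorem 4 shows that, with $\ell$ part of the input, it is NP-hard to tell whether it is near 1 or equal to 2. Related hardness results concern the weight for penalizing the constraints of a scalar problem [1] and linear discrepancy [13].

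Some tools are borrowed. The upper bounds adapt the exponential estimators of Raghavan [15] to a biased rounding; for discrepancy methods in multiobjective approximation see [6]. The lower bounds use the covering argument of Rate Distortion Theory [3], a change of measure as in [4], and the sampling argument for $\varepsilon$-nets [8].

As to notation, $\mathbf B:=\{0,1\}$, $X_Q:=[0,1]^n$, $C:=\mathbf R^\ell_+\setminus\{0\}$, and $\mathbf 1$ is a vector of ones. The Euclidean norm is $\|\cdot\|$, and $\le$ between vectors is meant component-wise. A coordinate is *fractional* iff it lies in $]0,1[$.

## 2. The penalized problem

Given $f:X_Q\to\mathbf R^\ell$ and $\mu>0$, consider the problems

$$
\min\nolimits_C f(x),\qquad x\in\mathbf B^n,\tag{2.1}
$$

$$
\min\nolimits_C g(x),\qquad x\in X_Q,\qquad\text{where } g:=f+\mu\varphi\mathbf 1.\tag{2.2}
$$

They are (4.1) and (4.3) of [2] at $R=\mathbf R^n$. A point $x\in X_Q$ is a vector minimum point (VMP) of (2.2) iff no $y\in X_Q$ satisfies $g(x)-g(y)\in C$; analogously for (2.1). We will use the following hypotheses, for $i=1,\dots,\ell$.

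(H$_1$) $|f_i(x)-f_i(y)|\le\|x-y\|_1$ for all $x,y\in X_Q$.

(H$_2$) $f_i$ is concave in each variable separately.

(H$_2$)$'$ $f_i$ is concave.

A linear $f(x)=Ax$ fulfils all three as soon as $|A_{ij}|\le1$. We denote by $N(\ell,\mu)$ and $M(\ell,\mu)$ the suprema, respectively, of the number of fractional coordinates of $x$ and of $\varphi(x)$. Both are taken over all $n$, all $f$ fulfilling (H$_1$) and (H$_2$)$'$, and all VMP $x$ of (2.2).

We call $\mu$ *exact* iff every VMP of (2.2) is binary. For continuous $f$ and any $x\in X_Q$ there is a VMP $y$ with $g(y)\le g(x)$: it suffices to minimize $\sum_ig_i$ under this constraint. Consequently, if $\mu$ is exact, then (2.1) and (2.2) have the same VMP, and every larger coefficient is exact. On the other hand, $\mu$ is not exact if for some $x$ no binary $z$ satisfies $g(z)\le g(x)$.

**Lemma 1.** *Let every $f_i$ be concave and $L$-Lipschitz in the $j$-th variable. If $x$ is a VMP of (2.2) and $x_j$ is fractional, then $\mu<2L$ and $1-L/\mu\le x_j\le L/\mu$.*

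*Proof.* Replacing $x_j$ with 0 changes each $g_i$ by at most $x_j(L-\mu(1-x_j))$. Replacing it with 1 changes each $g_i$ by at most $(1-x_j)(L-\mu x_j)$. Neither number can be negative, which gives the bounds on $x_j$ and $\mu\le2L$. If $\mu=2L$, both numbers vanish. Since $x$ is a VMP, both replacements then leave $g$ unchanged, against the strict concavity of $g_i$ in the $j$-th variable. $\square$

**Theorem 1.** *$N(\ell,\mu)=0$ for $\mu\ge2$, and $N(\ell,\mu)=\ell-1$ for $0<\mu\le1$. The latter value is attained by linear criteria.*

*Proof.* The first claim follows from Lemma 1.

Suppose that $x$ has at least $\ell$ fractional coordinates. Let $s_i$ be a supergradient at $x$ of the restriction of $g_i$ to the smallest face containing $x$. Some direction $v\neq0$ of this face satisfies $\langle s_i,v\rangle=0$ for $i<\ell$ and $\langle s_\ell,v\rangle\le0$. By strict concavity, $g_i(x+tv)<g_i(x)$ for all $i$ and small $t>0$. Hence $N(\ell,\mu)\le\ell-1$.

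It remains to give an example with $n=\ell-1\ge1$. We do so at $\mu=1$; for $\mu<1$ one replaces $f$ with $\mu f$. Set

$$
f_0(y)=-\sum_hy_h,\qquad f_j(y)=2y_j-\sum_hy_h\ \ (1\le j<n),\qquad f_n(y)=y_n+\tfrac12\sum_{j<n}y_j,
$$

so that

$$
g_0(y)=-\|y\|^2,\qquad g_j(y)=2y_j-\|y\|^2,\qquad g_n(y)=2y_n+\tfrac32\sum_{j<n}y_j-\|y\|^2.
$$

Let $x_j=10^{-j-1}$, and assume $g(y)\le g(x)$. We will show that $y=x$.

From $\frac12\sum_jy_j\le g_n(y)\le g_n(x)\le2\sum_jx_j$ we get $\sum_jy_j<1$. Put $D:=\|y\|^2-\|x\|^2$, $u_j:=\max\{x_j-y_j,0\}$ and $u:=\sum_{j<n}u_j$. The inequalities $g(y)\le g(x)$ give

$$
D\ge0,\qquad y_j\le x_j-u_j+D/2\ \ (j<n),\qquad y_n\le x_n+\tfrac34u+D/2 .
$$

For nonnegative $t,a$, the inequality $t\le a+D/2$ implies $t^2\le a^2+Dt$. Since $u_j\le x_j$, we obtain

$$
y_j^2\le x_j^2-u_jx_j+Dy_j\ \ (j<n),\qquad y_n^2\le x_n^2+\tfrac32ux_n+\tfrac9{16}u^2+Dy_n.\tag{2.3}
$$

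Let $T:=\sum_{j<n}u_jx_j$. Then $ux_n\le T/10$, and $u^2\le\sum_{j<n}u_j(x_j+2\sum_{h>j}x_h)\le\frac{11}9T$. Summing (2.3) we find

$$
\Big(1-\sum_jy_j\Big)D\le\Big(-1+\tfrac3{20}+\tfrac{11}{16}\Big)T.
$$

The last coefficient is negative, so $D=T=0$. Therefore $y_j=x_j$ for $j<n$, and then $y_n=x_n$. $\square$

## 3. The case of an intermediate coefficient

From now on we put $\theta:=\mu/2\in\,]0,1[$, and we represent $x,y\in X_Q$ by $\xi:=2x-\mathbf 1$ and $\eta:=2y-\mathbf 1$. For $b\ge0$ and $t\in[-1,1]$, define

$$
G_b(t):=\ln\cosh bt-\theta bt^2,\qquad\Lambda(b,t):=G_b(t)-G_b(1).
$$

Since $\tanh(bt)/t$ is nonincreasing for $t>0$, both $G_b$ and $\Lambda(b,\cdot)$ are *concave functions of $t^2$*.

**Lemma 2.** *Let* (H$_1$) *and* (H$_2$) *hold. For every $x\in X_Q$ and $b>0$ there is $z\in\mathbf B^n$ such that*

$$
\sum_{i=1}^\ell e^{2b[g_i(z)-g_i(x)]}\le\ell\,\exp\Big(-\sum_{j=1}^n\Lambda(b,\xi_j)\Big).\tag{3.1}
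$$

*In particular, every VMP $x$ of (2.2) satisfies*

$$
\sum_{j=1}^n\Lambda(b,\xi_j)\le\ln\ell,\qquad\forall b>0.\tag{3.2}
$$

*Proof.* We start from $x$ and round one fractional coordinate at a time. Let $y$ be the current point, with $y_j=x_j$ fractional. For $s=\pm1$, let $y^s$ be obtained by replacing $y_j$ with $(1+s)/2$. By (H$_1$) and (H$_2$), $f_i$ has at $y$ a supergradient $a_i\in[-1,1]$ with respect to the $j$-th variable. Hence

$$
2[g_i(y^s)-g_i(y)]\le a_i(s-\xi_j)-\theta(1-\xi_j^2).
$$

Take $s$ at random, with mean $\tanh(b\xi_j)/\tanh b$. For $a=\pm1$,

$$
\mathbb E\,e^{ba(s-\xi_j)}=e^{-ba\xi_j}(1+a\tanh b\xi_j)\cosh b=\frac{\cosh b}{\cosh b\xi_j}.
$$

By convexity in $a$, the same value is an upper bound for all $|a|\le1$. Thus one of the two choices of $s$ multiplies $\sum_ie^{2b[g_i(y)-g_i(x)]}$ by at most $e^{-\Lambda(b,\xi_j)}$. This sum is initially $\ell$, and $\Lambda(b,\pm1)=0$, so (3.1) follows. If $x$ is a VMP, then $g_i(z)\ge g_i(x)$ for some $i$, and the left-hand side of (3.1) is at least 1. $\square$

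Let us set

$$
I(\mu):=\max_{b\ge0}\Lambda(b,0)=\tfrac{1+\theta}2\ln(1+\theta)+\tfrac{1-\theta}2\ln(1-\theta)\ \ge\ \frac{\mu^2}8 .
$$

When $1<\mu<2$, let $\zeta:=1/\theta-1\in\,]0,1[$. Since $\theta(1-\zeta^2)=1-\zeta$, we have

$$
\Lambda(b,0)=\ln\frac{2e^{-(1-\theta)b}}{1+e^{-2b}},\qquad\Lambda(b,\zeta)=\ln\frac{1+e^{-2b\zeta}}{1+e^{-2b}} .
$$

With $\beta=2b$, definition (1.2) therefore reads

$$
\rho(\mu)=\max_{b\ge0}\min\{\Lambda(b,0),\Lambda(b,\zeta)\}.\tag{3.3}
$$

Both functions vanish at $b=0$ with positive slope, and the first is negative for $b>\ln2/(1-\theta)$. Hence $\rho$ is positive and continuous on $]1,2[$.

**Theorem 2.** *Let* (H$_1$) *and* (H$_2$) *hold, let $0<\mu<2$, and let $x$ be a VMP of (2.2). Then*

$$
\varphi(x)\le\frac{\ln\ell}{4I(\mu)}\le\frac{2\ln\ell}{\mu^2}.
$$

*If moreover $\mu>1$, then $x$ has at most $\ln\ell/\rho(\mu)$ fractional coordinates.*

*Proof.* Concavity in $t^2$ and $\Lambda(b,1)=0$ give $\Lambda(b,t)\ge(1-t^2)\Lambda(b,0)$. Since $\sum_j(1-\xi_j^2)=4\varphi(x)$, the first claim follows from (3.2).

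If $\mu>1$, Lemma 1 shows that every fractional coordinate has $|\xi_j|\le\zeta$. By the same concavity, $\Lambda(b,\xi_j)\ge\min\{\Lambda(b,0),\Lambda(b,\zeta)\}$. Now apply (3.2) and (3.3). $\square$

**Remark 1.** Theorem 2 covers the multilinear extension of any function on $\mathbf B^n$ whose components change by at most 1 along each edge. It also applies to smooth criteria with $|\partial f_i/\partial x_j|\le L$ and $\partial^2f_i/\partial x_j^2\le2\nu$, where $L>0$ and $0\le\nu<\mu$. Indeed, $(f+\nu\varphi\mathbf 1)/(L+\nu)$ fulfils (H$_1$) and (H$_2$), and the coefficient becomes $(\mu-\nu)/(L+\nu)$.

**Remark 2.** From (1.2), $\rho(\mu)\to\ln2$ as $\mu\uparrow2$. At the other end,

$$
\rho(\mu)\sim2\omega(\mu-1)\ \text{ as }\mu\downarrow1,\qquad\omega:=\max_{\beta>0}\frac\beta{1+e^\beta}=0.278\ldots
$$

In fact, $\Lambda(\beta/2,\zeta)=\int_\zeta^1\beta(1+e^{\beta t})^{-1}dt\le\omega\ln(1/\zeta)$. Equality holds asymptotically at the maximizer $\beta=1.278\ldots$, where $\Lambda(\beta/2,0)>0.1$.

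**Example 1.** Let $\mu=3/2$, so that $\zeta=1/3$. With $t=e^{-2b/3}$ we have $\Lambda(b,\zeta)=-\ln(1-t+t^2)$, which is greatest at $t=1/2$. There $\Lambda(b,0)$ is larger still, since $2^{5/8}>3/2$. Thus $\rho(3/2)=\ln(4/3)$, and a VMP has at most $\log_{4/3}\ell$ fractional coordinates.

**Example 2.** Hypothesis (H$_2$) cannot be dropped. For $\ell=1$, $f(x)=\|x-\mathbf 1/2\|_1$ and $\mu<2$, the centre of the cube is the minimum point in every dimension.

Nor can arbitrary side constraints be added. Let $n=\ell\ge2$ and $f_i(y)=2y_i-\sum_jy_j$, and impose $\sum_jy_j=1$. For $x=\mathbf 1/\ell$, a feasible $y\ne x$ and $v:=y-x$, we have

$$
g_i(y)-g_i(x)=2v_i-\mu\|v\|^2,\qquad\|v\|^2=\langle v,y\rangle\le\max_iv_i .
$$

Hence $x$, which has $\ell$ fractional coordinates, is a VMP for all $\mu<2$.

## 4. Sharpness of the bounds

To show that a point is a VMP we must compare it with every point of the cube, including the fractional ones, although only vertices entered the proof of Lemma 2. Lemma 4 will show that the fractional competitors do not alter the constant.

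We use Sion's minimax theorem [17] in the following form. Let $U$ be compact and convex and $V$ convex, both in Euclidean spaces. If $F:U\times V\to\mathbf R$ is lower semicontinuous and quasiconvex in $u$, and upper semicontinuous and quasiconcave in $v$, then $\min_u\sup_vF=\sup_v\min_uF$.

**Lemma 3.** *Let $1/2<\theta<1$. For each $\lambda\in[0,1]$, the function $\Lambda_\lambda(b):=\lambda\Lambda(b,\zeta)+(1-\lambda)\Lambda(b,0)$ first increases and then decreases on $[0,\infty[$. Moreover, $\max_b\Lambda_\lambda(b)=\rho(2\theta)$ for some $\lambda\in[0,1]$.*

*Proof.* We have $\Lambda_\lambda'(0)>0$ and $\Lambda'_\lambda(+\infty)=-(1-\lambda)(1-\theta)\le0$. The sign of $\Lambda''_\lambda(b)$ is that of

$$
\lambda\zeta^2\Big(\frac{\cosh b}{\cosh b\zeta}\Big)^2-1 .
$$

This is always negative if $\lambda=0$, and otherwise it changes exactly once, from negative to positive. In both cases $\Lambda_\lambda'$ has exactly one zero. The second claim follows from (3.3) and Sion's theorem. $\square$

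Let $b^*$ be the positive zero of the concave function $\Lambda(\cdot,0)$. Put $\Xi:=\{0\}$ if $\theta\le1/2$, and $\Xi:=\{0,\zeta\}$ if $\theta>1/2$. For scalars $a,\xi,\eta\in[-1,1]$, set

$$
d(a;\xi,\eta):=a(\eta-\xi)-\theta(\eta^2-\xi^2).
$$

**Lemma 4.** *For every $\xi\in\Xi$ and $b\ge0$ there is a random sign $a\in\{-1,1\}$ such that*

$$
\mathbb E\,e^{b\,d(a;\xi,\eta)}\ge e^{-\Lambda(\min\{b,b^*\},\,\xi)},\qquad\forall\eta\in[-1,1].\tag{4.1}
$$

*Proof.* If $a$ has mean $\tanh b\xi$, then

$$
\mathbb E\,e^{b\,d(a;\xi,\eta)}=e^{G_b(\eta)-G_b(\xi)}.\tag{4.2}
$$

By concavity in $\eta^2$ we have $G_b(\eta)\ge\min\{0,G_b(1)\}$. Moreover, $G_b(1)=-\Lambda(b,0)$ is nonpositive iff $b\le b^*$. This proves (4.1) for $b\le b^*$, and also for $\xi=0$ and $b>b^*$.

Now let $\xi=\zeta$. For any $b>0$ put $c:=2\theta-1$ and $B:=bc/\theta$. Write $\eta=\zeta-w/b$, so that $-B\le w\le B/c$, and put $s:=cw(B+w)/B$. If $a=-1$ has probability $\varepsilon$, then

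$$
\mathbb E\,e^{b\,d(a;\zeta,\eta)}=e^{-s}\,[1+\varepsilon(e^{2w}-1)].\tag{4.3}
$$

Given $r\ge0$, this equals $1/(1+r)$ at $w=-B$ iff

$$
\varepsilon=\frac r{(1+r)(1-e^{-2B})}.\tag{4.4}
$$

With this choice, (4.3) is at least $1/(1+r)$ on $[-B,0]$, because $s\le0$ there. For $w>0$, it is at least $1/(1+r)$ iff $r\ge\Psi(B,w)$, and the equality cases correspond. Here

$$
\Psi(B,w):=\frac{(e^s-1)(1-e^{-2B})}{e^{2w}-e^{-2B}}=cwe^{-w}\cdot\frac{e^s-1}s\cdot\frac{S(B)}{S(B+w)},\qquad S(t):=\frac{\sinh t}t .
$$

For fixed $w>0$, the function $\Psi$ is *strictly decreasing in $B$*. Indeed, $s$ decreases with $B$, and $\ln S$ is convex, its second derivative being $t^{-2}-\sinh^{-2}t$.

Put $r(b):=e^{\Lambda(b,\zeta)}-1$. By (4.2) at $\eta=1$, the sign with mean $\tanh b\zeta$ is the one given by (4.4) with $r=r(b)$. Hence (4.2) at $\eta=-1$ gives $\Psi(B,B/c)=r(b)$, that is,

$$
\Psi(cw,w)=r(\theta w),\qquad\forall w>0.\tag{4.5}
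$$

In the same way, with $B^*:=b^*c/\theta$, the case $b=b^*$ gives

$$
\Psi(B^*,w)\le r(b^*),\qquad0<w\le B^*/c.\tag{4.6}
$$

Equality holds in (4.6) at $w_0:=b^*\zeta$, which corresponds to $\eta=0$. Since $\theta w_0<b^*$, we have $cw_0<B^*$, and so

$$
r(\theta w_0)=\Psi(cw_0,w_0)>\Psi(B^*,w_0)=r(b^*).
$$

By Lemma 3 with $\lambda=1$, the function $r$ is therefore decreasing on $[b^*,\infty[$.

Finally, let $b>b^*$ and take $r=r(b^*)$ in (4.4). The resulting $\varepsilon$ is a probability, since it is positive and smaller than the one for $b^*$. If $0<w\le B^*/c$, then $\Psi(B,w)\le\Psi(B^*,w)\le r(b^*)$ by (4.6). If $B^*/c\le w\le B/c$, then $\Psi(B,w)\le\Psi(cw,w)=r(\theta w)\le r(b^*)$ by (4.5). This proves (4.1). $\square$

**Lemma 5.** *Let $0<\gamma<1$, $\xi\in\Xi^k$, and*

$$
\tau:=\max_{0\le b\le b^*}\frac1k\sum_{j=1}^k\Lambda(b,\xi_j).
$$

*If $k$ exceeds a number depending only on $\gamma$, there is a matrix $A$ with entries $\pm1$, with $k$ columns and at most $\exp(\tau k+2k^{2/3})$ rows, such that $x=(\mathbf 1+\xi)/2$ is a VMP of $Ay+2\gamma\theta\varphi(y)\mathbf 1$ on $[0,1]^k$.*

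*Proof.* For $\eta\in[-1,1]^k\setminus\{\xi\}$, put $v:=\eta-\xi$ and

$$
H(\eta):=\{a\in\{-1,1\}^k:\ \langle a,v\rangle>\gamma\theta(\|\eta\|^2-\|\xi\|^2)\}.
$$

A row $a$ belongs to $H(\eta)$ iff its penalized criterion is larger at $y$ than at $x$. It therefore suffices to choose the rows so as to meet every $H(\eta)$. We first fix $\eta$ and show that $H(\eta)$ is large.

Split the indices into at most two classes, according to the value of $\xi_j$. Let $K(t,t')$ be the relative entropy of a random sign of mean $t$ with respect to one of mean $t'$. It is jointly convex and lower semicontinuous. For $m\in[-1,1]^k$ define

$$
J(m):=\min_q\sum_jK(m_j,q_j),\qquad W(m):=\sum_jd(m_j;\xi_j,\eta_j),
$$

where $q\in[-1,1]^k$ is constant on each class. The function $J$ is finite, convex and lower semicontinuous, and $W$ is affine.

Given $b\ge0$, let $q_j$ be the mean of the sign which Lemma 4 provides for $\xi_j$. By the Gibbs identity,

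$$
\min_t\,[K(t,q_j)-b\,d(t;\xi_j,\eta_j)]=-\ln\mathbb E\,e^{b\,d(a;\xi_j,\eta_j)} .
$$

Hence $\min_m[J(m)-bW(m)]\le\tau k$ for every $b\ge0$. By Sion's theorem, a single $m$ satisfies $J(m)-bW(m)\le\tau k$ for all $b\ge0$. This means that $W(m)\ge0$ and $J(m)\le\tau k$. Let $q$ attain $J(m)$.

Let $P$ and $Q$ be the product measures on $\{-1,1\}^k$ with means $\gamma m$ and $\gamma q$. By convexity, the relative entropy of $P$ with respect to $Q$ is at most $\tau k$. Under $P$, the variable $Y:=\langle a-\gamma m,v\rangle$ has mean zero. Since $W(m)\ge0$, the inequality $Y>0$ implies $a\in H(\eta)$. Conditioning on a coordinate where $|v_j|$ is greatest gives $\mathbb E|Y|\ge(1-\gamma^2)\|v\|_\infty$, while $Y\le2k\|v\|_\infty$. Thus

$$
P(H(\eta))\ge P(Y>0)\ge\frac{1-\gamma^2}{4k}.
$$

Under $P$, the variable $\ln(P(a)/Q(a))$ has mean at most $\tau k$. It is a sum of $k$ independent terms of modulus at most $c_\gamma:=\ln\frac{1+\gamma}{1-\gamma}$. By Hoeffding's inequality [10], it exceeds $\tau k+k^{2/3}$ with probability at most $\exp(-k^{1/3}/(2c_\gamma^2))$. Therefore, for large $k$,

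$$
Q(H(\eta))\ge\frac{1-\gamma^2}{8k}\,e^{-\tau k-k^{2/3}}.
$$

The measure $Q$ depends on $\eta$. To remove this dependence, let $Q^*$ choose, independently in each class, first the number of entries $+1$ uniformly, and then their positions uniformly. Since $Q$ is invariant under permutations within the classes, $Q^*\ge Q/(k+1)^2$. So, for all $\eta\neq\xi$,

$$
Q^*(H(\eta))\ge\pi:=\frac{1-\gamma^2}{8k(k+1)^2}\,e^{-\tau k-k^{2/3}}.
$$

Open half-spaces of $\mathbf R^k$ have VC-dimension $k+1$. By Sauer's lemma [16], there are at most $(2^k+1)^{k+1}\le2^{(k+1)^2}$ distinct sets $H(\eta)$. Draw $\lceil(k+1)^2/\pi\rceil$ rows independently from $Q^*$. The probability of missing some $H(\eta)$ is at most $(2/e)^{(k+1)^2}<1$. For large $k$, the number of rows is within the stated bound. $\square$

**Theorem 3.** *For fixed $\mu$,*

$$
\lim_{\ell\to\infty}\frac{M(\ell,\mu)}{\ln\ell}=\frac1{4I(\mu)}\quad(0<\mu<2),\qquad\lim_{\ell\to\infty}\frac{N(\ell,\mu)}{\ln\ell}=\frac1{\rho(\mu)}\quad(1<\mu<2).
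$$

*Both limits are unchanged if only linear criteria with coefficients $\pm1$ are admitted.*

*Proof.* The upper bounds are in Theorem 2. For the lower ones, take a number $\theta\in\,]\mu/2,1[$ and apply Lemma 5 with this $\theta$ and with $\gamma=\mu/(2\theta)$.

With $\xi=0$, we have $\tau\le I(2\theta)$ and $\varphi(x)=k/4$.

If $\mu>1$, take $\lambda$ from Lemma 3. Let $\lfloor\lambda k\rfloor$ coordinates of $\xi$ equal $\zeta$, and the others 0. Then $\tau\le\rho(2\theta)+O(1/k)$, and all $k$ coordinates of $x$ are fractional.

Rows may be repeated without changing the VMP. Hence the lower limits are at least $1/(4I(2\theta))$ and $1/\rho(2\theta)$, respectively. Let $\theta\downarrow\mu/2$ and use the continuity of $I$ and $\rho$. $\square$

## 5. The least exact coefficient

For $f(x)=Ax$, let $\mu^*(A)$ be the infimum of the exact coefficients. Let $L(A)$ be the greatest modulus of an entry in those columns of $A$ which have both a positive and a negative entry. If there is no such column, let $L(A)=0$.

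**Theorem 4.** (i) *For every real matrix $A$, we have $L(A)\le\mu^*(A)\le2L(A)$.*

(ii) *Fix $0<\varepsilon<1$. Among rational matrices with $L(A)=1$ and any number of rows, it is NP-hard to distinguish those with $\mu^*(A)=2$ from those with $\mu^*(A)\le1+\varepsilon$.*

*Consequently, unless* P = NP, *no polynomial algorithm returns, for every rational $A$, a number in $[\mu^*(A),\kappa\mu^*(A)]$ with a constant $\kappa<2$.*

*Proof.* (i) If a column does not change sign, its variable is binary at every VMP, since moving it to the favourable endpoint lowers every $g_i$. For the other variables Lemma 1 applies, and we get $\mu^*(A)\le2L(A)$.

Let $0<\mu<L(A)$. After replacing, if necessary, some $x_j$ with $1-x_j$, we may assume that $A_{ij}=L(A)$ and $A_{hj}<0$ for certain $i,h,j$. Take a VMP $z$ of (2.1) which minimizes $f_h$; then $z_j=1$. Let $x$ be obtained by lowering $z_j$ to $1-t$. For small $t>0$, a binary $z'$ with $Az'\le g(x)$ must satisfy $Az'\le Az$, and hence $Az'=Az$. But $g_i(x)\le(Az)_i-t(L(A)-\mu)<(Az)_i$. So no such $z'$ exists, and $\mu$ is not exact.

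(ii) Consider a 3-SAT formula in the variables $\alpha_1,\dots,\alpha_r$, with $r\ge2$. We identify its literals with the affine functions $\alpha_j$ and $1-\alpha_j$ on $\mathbf R^r$. For affine $h,h'$, let $[h,h']\in\mathbf R^{2r+2}$ list first the values of $h$, and then those of $h'$, at the vertices of the simplex $\{\alpha\ge0:\sum_j\alpha_j\le r\}$. The following pairs $(h,h')$ will be called *tests*:

- for each clause, $h$ is the sum of its literals minus 1, and $h'=1$;
- for each $j$, the pairs $(\alpha_j-\frac14,\ \alpha_j-\frac34)$ and $(\alpha_j-\frac34,\ \alpha_j-\frac14)$.

Choose $\delta>0$ so that $1/\delta$ is a multiple of 20 and $60\delta\le\varepsilon/8$. The *generators* are:

- $[\alpha_j-t,0]$ and $[0,\alpha_j-t]$, for every $j$ and every $t\in\delta\mathbf Z\cap[-1,r+1]$;
- $[h/u,h'/u']$, for every test and all $u,u'\in\delta\mathbf Z\cap[\frac1{20},4r]$.

Their entries have modulus at most $80r$. Put $T:=\lceil192000\,r/\varepsilon\rceil$ and $\sigma:=60/T$, so that $400r\sigma\le\varepsilon/8$. The first column of $A$ is $a^0:=[1,-1]$. The remaining columns are $2T$ copies of each generator, multiplied by $\sigma$. Their entries have modulus less than $1/2$, so $L(A)=1$. The construction is polynomial.

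*Suppose that $\alpha\in\mathbf B^r$ satisfies the formula.* Use the barycentric coordinates of $\alpha$ in the simplex to average the first half of the criteria, and separately the second half. In the two averages, a column $[h,h']$ yields the coefficients $h(\alpha)$ and $h'(\alpha)$. For every generator their product is nonnegative. Hence one binary choice of $x_2,\dots,x_n$ minimizes both averages. Complete it with $x_1=1/2$.

On passing from $x$ to any binary $z$, the first average of $f$ rises by at least $1/2$ if $z_1=1$, and the second does so if $z_1=0$. The penalty falls only by $\mu/4$. So no $\mu<2$ is exact, and $\mu^*(A)=2$.

*Suppose now that the formula is unsatisfiable.* We claim the following. However a sign is attached to each generator, some combination $V$ of at most five signed generators, with coefficients in $[0,60]$, satisfies

$$
V\le a^0+60\delta\mathbf 1\qquad\text{or}\qquad V\le-a^0+60\delta\mathbf 1.\tag{5.1}
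$$

If $[\alpha_j+1,0]$ has sign $-$, or $[\alpha_j-r-1,0]$ has sign $+$, then that signed generator is at most $[-1,0]\le-a^0$, and we are done. The same holds in the second half, with $a^0$ in place of $-a^0$. Otherwise, for every $j$ there is a grid value $t_j$ such that both

$$
[\alpha_j-t_j,0]\quad\text{and}\quad[t_j-\alpha_j+\delta,0]\tag{5.2}
$$

are signed generators, and there is an analogous $t'_j$ for the second half. This defines two points $t,t'\in[-1,r+1]^r$.

Some test has $h(t)h'(t')<0$, with both moduli in $[\frac1{20},4r]$. Indeed, if $t_j\in[0.3,0.7]$ for some $j$, one of the two tests for $j$ will do, according to whether $t'_j\le1/2$ or not. Otherwise, round $t$ to the nearest point of $\mathbf B^r$. A clause which is false there has $h(t)<-0.1$.

Take the signed generator of this test with $u=|h(t)|$ and $u'=|h'(t')|$. Evaluating its two halves at $t$ and $t'$ gives $\pm(1,-1)$. Its first half depends on at most three variables and its second half on at most one. In each half the moduli of the slopes sum to at most 60. Cancel these slopes by adding multiples of the vectors (5.2) and of their analogues. This leaves in each half a constant which exceeds the value at $t$, or $t'$, by at most $60\delta$. Hence (5.1) holds.

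Let $\mu=1+\varepsilon$, and suppose that $x$ is a non-binary VMP. By Lemma 1, only $x_1$ is fractional, and

$$
\mu\varphi(x)\ge1-1/\mu\ge\varepsilon/2 .
$$

Give a generator the sign $+$ if at least $T$ of its copies have value 0 in $x$, and the sign $-$ otherwise. By flipping copies, we can add to $Ax$ any signed generator multiplied by any element of $\sigma\mathbf Z\cap[0,60]$.

In the first case of (5.1), set $x_1$ to 0 and add $x_1V$. In the second case, set $x_1$ to 1 and add $(1-x_1)V$. In either case round the coefficients down to multiples of $\sigma$. We reach a binary point at which each $f_i$ has risen by at most $60\delta+400r\sigma\le\varepsilon/4$, while the penalty has fallen by at least $\varepsilon/2$. This contradicts the choice of $x$. Therefore $\mu^*(A)\le1+\varepsilon$.

The last assertion follows by choosing $\varepsilon$ with $\kappa(1+\varepsilon)<2$. $\square$

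## 6. Further developments

In (1.1) the coefficient is fixed while $\ell$ grows. Theorem 2 and Remark 2 give $N(\ell,\mu)=O(\ln\ell/(\mu-1))$ uniformly for $1<\mu<2$, but we have not determined $N(\ell,\mu)$ when $\mu\downarrow1$ together with $\ell\to\infty$.

The reduction of Theorem 4 uses many criteria. Whether $\mu^*(A)$ admits a polynomial approximation scheme for fixed $\ell$ is left open.

Example 2 shows that a single side constraint can keep $\ell$ coordinates fractional up to $\mu=2$. In that example, however, $\varphi(x)<1$. This suggests looking for the polytopes with binary vertices on which $\varphi$ is still $O(\ln\ell)$ at every VMP, for fixed $\mu$. Matroid polytopes are natural candidates.

## References

1. E. Alessandroni, S. Ramos-Calderer, I. Roth, E. Traversi and L. Aolita, *Alleviating the quantum Big-M problem*, arXiv:2307.10379.
2. C. Antoni and F. Giannessi, *On the equivalence, via relaxation–penalization, between vector generalized systems*, Acta Math. Vietnamica **22** (1997), 567–588.
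3. T. Berger, *Rate Distortion Theory*, Prentice-Hall, Englewood Cliffs, 1971.
4. M. E. Dyer, Z. Füredi and C. McDiarmid, *Volumes spanned by random points in the hypercube*, Random Structures and Algorithms **3** (1992), 91–106.
5. F. Giannessi and F. Niccolucci, *Connections between nonlinear and integer programming problems*, Symposia Mathematica, Academic Press, London, 1976, 161–176.
6. C. Glaßer, C. Reitwießner and M. Witek, *Applications of discrepancy theory in multiobjective approximation*, arXiv:1107.0634.
7. F. Grandoni, R. Ravi, M. Singh and R. Zenklusen, *New approaches to multi-objective optimization*, Math. Programming **146** (2014), 525–554.
8. D. Haussler and E. Welzl, *ε-nets and simplex range queries*, Discrete Comput. Geom. **2** (1987), 127–151.
9. R. J. Hillestad and S. E. Jacobsen, *Reverse convex programming*, Appl. Math. Optim. **6** (1980), 63–78.
10. W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. **58** (1963), 13–30.
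11. B. Kalantari and J. B. Rosen, *Penalty for zero–one integer equivalent problem*, Math. Programming **24** (1982), 229–232.
12. S. Lucidi and F. Rinaldi, *Exact penalty functions for nonlinear integer programming problems*, J. Optim. Theory Appl. **145** (2010), 479–488.
13. P. Manurangsi, *Linear discrepancy is Π₂-hard to approximate*, Inform. Process. Lett. **172** (2021), 106164.
14. M. Raghavachari, *On connections between zero–one integer programming and concave programming under linear constraints*, Operations Research **17** (1969), 680–684.
15. P. Raghavan, *Probabilistic construction of deterministic algorithms: approximating packing integer programs*, J. Comput. System Sci. **37** (1988), 130–143.
16. N. Sauer, *On the density of families of sets*, J. Combin. Theory Ser. A **13** (1972), 145–147.
17. M. Sion, *On general minimax theorems*, Pacific J. Math. **8** (1958), 171–176.
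18. H. Tuy, *Concave programming under linear constraints*, Soviet Mathematics **5** (1964), 1437–1440.
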